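# Persistently Dense Shocks in Nonconvex Hamilton-Jacobi Equations

Claude

*Autonomous unpublished manuscript*

## Foreword

For a smooth Hamiltonian, uniformly convex in the costate, the Hamilton-Jacobi equation with smooth data has a solution which is smooth outside a closed negligible set. This paper shows that without convexity such partial regularity fails even for generic data. In space dimension seven there is a nonempty $C^4$-open set of smooth Hamiltonians and terminal costs with the following property: the shocks of the viscosity solution are dense in some open region and have infinite area in every open part of it. The same happens for a polynomial Hamiltonian depending on the costate only, with a trigonometric polynomial as terminal cost. The shocks are produced in finite time by a chaotic self-similar cascade of broken characteristics.

**Key Words:** Hamilton-Jacobi equation, nonconvex Hamiltonian, characteristics, shock, viscosity solution, generic regularity, differential game.

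**AMS Subject Classification:** 35F21, 35L67, 37D45, 49L25, 49N70

## 1 Introduction

We study the viscosity solution of

$$-\frac{\partial V}{\partial t}+H\Big(t,\xi,-\frac{\partial V}{\partial \xi}\Big)=0,\qquad V(T,\cdot)=\varphi,\qquad \xi\in\mathb R^n. \tag{1}$$

Caroff and Frankowska [7] relate the appearance of shocks in (1) to the blow-up of a matrix Riccati equation, without assuming $H$ convex in the costate. They then ask what happens once a shock has formed, and give an answer for the Hamiltonian of a Bolza problem, where $V$ is assembled from optimal pieces of characteristics.

The convex case is now well understood. For smooth, uniformly convex problems, $V$ is smooth outside a closed set of codimension at least one [12, 5]. For eikonal equations this set has finite area [16]. Generic data give finitely many shock curves in one dimension [20], a finite list of singularities up to dimension three [2], and a locally finite family of shock manifolds away from conjugate points in control problems [4].

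For a nonconvex $H$, the function $V$ is the value of a differential game [11], and shocks may emit new characteristics [10, 19]. The method of singular surfaces [14, 17] follows these characteristics in order to build piecewise smooth solutions. In one dimension, with one inflection point, the solution is generically piecewise smooth [9]. Multidimensional Riemann problems are studied in [13, 18], and pathological viscosity solutions were recently constructed in [21]. However, an individual example cannot decide whether a small change of $H$ and $\varphi$ always restores a piecewise smooth solution, or at least one which is $C^1$ on a dense open set. We prove that it does not.

**Theorem 1.1 (Persistence of Dense Shocks)** *Let $n=7$ and $T=3$. There exist a function $H^0\in C_c^\infty(\mathbb R^7)$ of the costate alone, a Lipschitz $\varphi^0\in C^\infty(\mathbb R^7)$, a vector $e\ne0$ and $\varepsilon_*>0$ with the following property. Let $H(t,\xi,p)$ and $\varphi(\xi)$ be smooth functions such that*

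$$\|H-H^0\|_{C^4}+\|\varphi-\varphi^0\|_{C^4}<\varepsilon_* .$$

*Then there is a nonempty open set $\Omega\subset\,]0,T[\,\times\{|\xi|<1\}$ on which the viscosity solution $V$ of (1) is locally semiconcave, and every segment $\{t\}\times[\xi,\xi+le]\subset\Omega$, $l>0$, contains a point where $V(t,\cdot)$ is not differentiable.*

**Corollary 1.2** *For these data, the nondifferentiability set of $V$ is dense in $\Omega$ and has infinite $\mathcal H^7$ measure in every nonempty open subset of $\Omega$. The same conclusions hold, with $n=7$, for some polynomial $H=H(p)$ and some trigonometric polynomial $\varphi$.*

The construction starts from nine smooth solutions whose graphs meet transversally at one point of $\mathbb R^9$. No small perturbation removes such a collision. The shocks between these solutions emit four families of characteristics. Followed towards the terminal time, a characteristic through $\Omega$ reaches the shock which emitted it and continues as a characteristic of the next family. This happens infinitely often in finite time, along a spiral converging to the collision point. The return map of the spiral is close to an expanding tent map. Two different initial points therefore end up on different sides of its fold, which forces a shock between them.

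Stable accumulation of switchings is known for discontinuous Hamiltonian systems [15], where it can be chaotic [22]. Here the Hamiltonian is smooth and the switching surfaces are created by the solution. We also borrow two ideas: strong discounting can make a prescribed map optimal [3], and bending at edges multiplies shortest paths [6].

Section 2 constructs a homogeneous model. Section 3 defines the data and encloses the solution between the solutions of two obstacle problems. Section 4 derives an exact dynamic programming formula near the spiral, and Section 5 deduces the density of shocks. Standard existence, comparison and finite propagation results for viscosity solutions [1, 8] are used freely. We write $\partial_+$ and $\partial_-$ for the super- and subdifferential.

## 2 A Self-Similar Model

From now on time runs forward. Space-time is $\mathbb R^3\times\mathbb R^5$, with points $Z=(x,y)$, covectors $P=(p,q)$ and time function $t=7x_1+2x_2+8x_3$. Put $\lambda=3/10$ and

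$$X_0=(0,0,1),\quad X_1=(1,0,0),\quad X_2=(0,-1,1),\quad X_3=(1,-2,0),\quad X_4=\lambda X_0 .$$

Their times are $8,7,6,3$ and $12/5$, so the vectors $d_i=X_i-X_{i+1}$ satisfy $t(d_i)>0$. Subscripts $i$ are taken modulo 4, except for the points $X_i,Y_i,Z_i$.

Let $a_0,\dots,a_3,b,c$ be the vertices of a simplex in $\mathbb R^5$. Define

$$B_0=\langle b,y\rangle,\quad B_1=B_0+x_2-x_1,\quad B_2=B_0+x_2+x_1,\quad C_0=\langle c,y\rangle,\quad C_1=C_0+x_3,$$

and $B=\min(B_0,B_1,B_2)$, $C=\min(C_0,C_1)$. For $i=0,1,2,3$ respectively, set

$$R_i=B,\,C,\,B,\,C,\qquad J_i=B_0,\,C_1,\,B_2,\,C_1,\qquad b_i=b,\,c,\,b,\,c,$$

and let

$$A_i=\langle a_i,y\rangle-J_i(x,0)+\frac{t(x)}{4t(d_{i-1})}.$$

The nine linear functions $A_i,B_j,C_j$ are called *sheets*. Their gradients are affinely independent. The six functions $A_i,B,C$ are called *walls*, and $W$ denotes their maximum. The gradient in $y$ of a function affine in $y$ is called its *level*.

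Let $Q_i=\{x: J_i=R_i\}$ and $S_i=\partial Q_i$. We use the same letters for their products with $\mathbb R^5$. Near $X_i$,

$$S_0=\{x_2=|x_1|\},\qquad S_1=S_3=\{x_3=0\},\qquad S_2=\{x_1=0\},$$

and $d_i$ is transversal to each face of $S_i$ through $X_i$.

Along $d_{i-1}$, the slope of $J_i$ exceeds that of the other sheets of $R_i$ by at least 1. Thus $S_i$ is a Lipschitz graph in the direction $d_{i-1}$, which points out of $Q_i$. Write

$$\tfrac12(A_i+R_i)=G_i(x)+\langle\omega_i,y\rangle,\qquad \omega_i=\tfrac12(a_i+b_i).$$

The slope of $G_i$ along $d_{i-1}$ is $1/8$ in $Q_i$ and at most $-3/8$ outside.

We fix a large $\Lambda$, depending only on the sheets and on the $d_i$, which will bound the gradients of our sub- and supersolutions. Then we choose $M$ large and $\theta>0$ small. Constants in $O(\theta)$ never depend on $\theta$.

Define $q_0,\dots,q_3$ by $q_{i-1}=\theta q_i+(1-\theta)\omega_i$. These points are interior to the simplex, with barycentric coordinates at most $1/2$. They have the same affine hull as the $\omega_i$. The points $q_0,\dots,q_3,b,c$ are affinely independent, uniformly as $\theta\to0$.

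Consider the system

$$F_{i-1}(x)=\max_{s\ge0}\,[\theta F_i+(1-\theta)G_i](x-sd_{i-1}). \tag{2}$$

Its right-hand side preserves the class of positively homogeneous functions with Lipschitz constant at most $\max_i\operatorname{Lip}G_i$. For small $\theta$, the maximum is attained at the first point of the ray lying in $Q_i$, which has norm $O(|x|)$. Hence (2) is a contraction for the norm $\sup|F(x)|/|x|$ and has a unique solution in this class. Set

$$U_i=F_i(x)+\langle q_i,y\rangle,\qquad U=\max(W,U_0,\dots,U_3).$$

Outside $Q_i$, the function $F_{i-1}$ is constant along $d_{i-1}$. Moreover

$$U_{i-1}\ge\theta U_i+\tfrac{1-\theta}2(A_i+R_i),\quad\text{with equality on }Q_i. \tag{3}$$

**Lemma 2.1** *There are points $Z_i=(X_i,Y_i)$, with $Z_4=\lambda Z_0$, such that the following holds for $D_i=Z_i-Z_{i+1}$ and $m_i=\langle q_i,Y_i-Y_{i+1}\rangle$.*

*i) On $]Z_{i+1},Z_i[$ the maximum defining $U$ is attained only by $U_i$. At $Z_i$ it is attained exactly by $U_{i-1},U_i,A_i,R_i$.*

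*ii) If $|p|\le\Lambda$, then $\langle(p,q_{i+1}),D_i\rangle\le m_i-1$ and $\langle(p,q_{i-1}),D_i\rangle\ge m_i+1$.*

*iii) At every point of $S_{i+1}$ near $Z_{i+1}$, each of $A_{i+1},R_{i+1}$ equals one of its sheets $\sigma$ with $\sigma(D_i)<m_i$. At every point of $S_i$ near $Z_i$, each of $A_i,R_i$ equals one of its sheets $\sigma$ with $\sigma(D_i)>m_i$.*

**Proof** — The *height* of a function at $Z_i$ means its value minus that of $U_i$. By affine independence we may choose $Y_i$ so that $U_{i-1}$ and $R_i$ have height 0, $U_{i+1}$ and $U_{i+2}$ have height $-M$, and $J_{i+1}$ has height $1/2$. This gives the following heights.

| | $B_0$ | $B_1$ | $B_2$ | $C_0$ | $C_1$ |
|---|---|---|---|---|---|
| $Z_0$ | 0 | 0 | 0 | −1/2 | 1/2 |
| $Z_1$ | −1/2 | −3/2 | 1/2 | 0 | 0 |
| $Z_2$ | 1 | 0 | 0 | −1/2 | 1/2 |
| $Z_3$ | 1/2 | −5/2 | −1/2 | 0 | 0 |

By (3), at $Z_i$ the height of $A_i$ is 0, and those of $A_{i+2},A_{i+3}$ are at most $-2M+5/2$.

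The function $U_i-\theta U_{i+1}-\frac{1-\theta}2(A_{i+1}+J_{i+1})$ depends only on $x$. It vanishes at $X_{i+1}$ and equals $-1/8+O(\theta)$ at $X_i$. Hence $A_{i+1}$ has height $-1/4+O(\theta)$ at $Z_i$.

On $[Z_{i+1},Z_i]$ the function $U_i$ is affine, with increment $m_i$. So $\sigma(D_i)-m_i$ is the height of $\sigma$ at $Z_i$ minus its height at $Z_{i+1}$, and iii) can be read from these values. The Lipschitz constants of the $F_j$ do not depend on $M$, so ii) holds for large $M$. For the same reason $U_j<U_i$ on the open segment when $j\ne i$. Finally, each of $A_j,B_1,C_0$ has nonpositive height at both ends and negative height at one of them. This proves i). □

Let $E_i=\{y:\langle q_i,y\rangle=\langle a_i,y\rangle=\langle b_i,y\rangle\}$, a subspace of codimension two.

**Lemma 2.2** *There are planes $\Gamma_i\subset\mathbb R^5$, complementary to both $E_i$ and $E_{i+1}$, such that the projections $L_i$ onto $E_{i+1}$ along $\Gamma_i$ are bounded independently of $\theta$ and satisfy $\|L_{i+3}L_{i+2}L_{i+1}L_i\|\le1/10$.*

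**Proof** — Use as coordinates the six numbers $\langle q_j,y\rangle,\langle b,y\rangle,\langle c,y\rangle$, modulo a common additive constant. Replacing $\langle q_{i+1},y\rangle$ and $\langle b_{i+1},y\rangle$ by $\langle q_i,y\rangle$ is a projection onto $E_{i+1}$. Four consecutive such projections make all coordinates equal, so their product vanishes. Perturb the kernels slightly to make them transversal to $E_i$. □

We now replace $d_0$ by $d_0+(0,\mu,0)$, with $\mu>0$ small, both in (2) and in $D_0$. The sheets, $Y_i$ and $\Gamma_i$ are kept. Each $F_i$ changes by $O(\mu)|x|$.

Put $\Pi_i=\mathbb RD_i+\{0\}\times\Gamma_i$. Let $T_iZ$ be the unique point of $(Z+\Pi_i)\cap S_{i+1}$ at which $U_{i+1}=A_{i+1}=R_{i+1}$. The map $T_i$ is Lipschitz and positively homogeneous. Its $x$-component is the projection onto $S_{i+1}$ along $d_i$. Its $y$-component is $L_iy$ plus a function of $x$. For $\mu=0$ it sends $Z_i$ to $Z_{i+1}$.

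**Lemma 2.3** *For small $\mu$ there are nonempty open cones $\mathcal N_i$, within angle $O(\mu)$ of $Z_i$, such that $T_i(\overline{\mathcal N_i}\setminus\{0\})\subset\mathcal N_{i+1}$.*

**Proof** — The successive images of $(x_1,x_2,0)\in S_1$ are

$$(0,x_2-x_1,x_1),\qquad (x_1,x_2-2x_1,0),\qquad (g,|g|,\lambda(x_1-g)),$$

where $g=x_2/3$ if $x_2\ge0$ and $g=x_2$ if $x_2\le0$. The next image lies in $S_1$ again, with

$$x_1'=\lambda x_1+(1-\lambda)g,\qquad x_2'=|g|-\mu\lambda(x_1-g). \tag{4}$$

For $z=x_2/x_1\in[-2\mu,6\mu]$ we obtain

$$z'=\max\big(\tfrac{10}9z,-\tfrac{10}3z\big)-\mu+O(\mu^2)\ \in\ ]-2\mu,6\mu[ .$$

By Lemma 2.2, $|y'/x_1'-Y_1|\le\frac12|y/x_1-Y_1|+O(\mu)$. Thus a closed cone in $S_1$, of aperture $O(\mu)$, is mapped into its relative interior, apart from its vertex. Take for $\mathcal N_1$ a thin open thickening of this cone, and for $\mathcal N_2,\mathcal N_3,\mathcal N_0$ thin conic neighborhoods of the successive images. □

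The midpoint of $Z$ and $T_0Z$ has image $T_0Z$. We may therefore also fix a nonempty open cone $\mathcal O$, within angle $O(\mu)$ of $(Z_0+Z_1)/2$, with $T_0(\overline{\mathcal O}\setminus\{0\})\subset\mathcal N_1$.

## 3 The Hamiltonian and Two Obstacle Problems

After $\mu$, we choose small parameters $\delta,\varepsilon_0,\varepsilon_1,\varepsilon,\varepsilon_*$, in this order. *The letter $\eta$ denotes any quantity which can be made arbitrarily small by the choice of the last two.*

Write $P=\tau\nabla t+\pi$, where $\pi=(p',q)\in\ker t\simeq\mathbb R^7$. Decompose $\bar\pi\in\ker t$ into its component $\bar\pi^\parallel$ in $\{0\}\times\Gamma_i$ and its orthogonal component $\bar\pi^\perp$, and let $\bar q$ be its $\mathbb R^5$ part. Let $\chi_1$ be smooth and convex, zero on $]-\infty,\varepsilon_1]$, positive elsewhere, and affine near $+\infty$. Set

$$K_i(\bar\pi)=\frac\varepsilon2|\bar\pi^\perp|^2+\frac1{2\varepsilon}|\bar\pi^\parallel|^2+\frac1\varepsilon\chi_1(|\bar q|),$$

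and define the uniformly convex function $H_i$ by

$$\tau+H_i(\pi)=\frac{\langle P-(0,q_i),D_i\rangle}{t(D_i)}+K_i\big(\pi-(0,q_i)\big). \tag{5}$$

For a wall $w$, let $1-\kappa_w(q)$ be the barycentric coordinate of $q$ belonging to the level of $w$. Set

$$H_w(\pi)=|p'|^2+l_w(p')+M_1\kappa_w(q).$$

Here $M_1$ is large in terms of $\Lambda$, and $l_w$ is an affine function such that $\tau+H_w$ vanishes at the gradients of the sheets of $w$. It exists because their components $p'$ are affinely independent.

Take a smooth nondecreasing $\chi$ with $\chi(s)=0$ for $s\le0$ and $\chi(s)=s$ for $s\ge1$. For $|\pi|\le\Lambda+1$ define

$$H^{\rm in}=\Lambda+3-\sum_i\chi(\Lambda+3-H_i),\qquad H^*=H^{\rm in}-\sum_w\chi(\Lambda+3-H_w),$$

and extend both functions smoothly with compact support. In this ball, the $i$-th term vanishes unless $|q-q_i|\le2\varepsilon_1$, and the term of $w$ vanishes unless $\kappa_w(q)<1/4$. For $q$ in the simplex these cases are mutually exclusive.

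Let $f(t)=\varepsilon_0\max(-1-t,0)$. For each wall $w$, let $\underline w$ be the minimum of its sheets and of the functions $\frac12(\sigma+\sigma')-f$, where $\sigma\ne\sigma'$ are sheets of $w$. Put

$$\underline W=\max_w\underline w,\qquad \overline W=\max\Big(W,\ \max_{w\ne w'}\tfrac12(w+w')+f\Big).$$

Both equal $W$ for $t\ge-1$.

Let $\varphi^0$ be a mollification of $W|_{t=-2}$ by an even kernel of radius much smaller than $\varepsilon_0$. Mollification leaves affine functions unchanged and does not increase concave ones. Near a kink it changes the function by much less than $\varepsilon_0$. Hence $\underline W\le\varphi^0\le\overline W$ at $t=-2$.

Finally, let $H^0(\pi)=H^*(-\pi)$. Then $u(t,\cdot)=V(1-t,\cdot)$ solves a small perturbation of $\tau+H^*(\pi)=0$, with initial value $\varphi$ at $t=-2$.

**Lemma 3.1** *After a change of space-time variables $C^3$-close to the identity and subtraction of a smooth function, $u$ solves*

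$$\mathcal G(Z,\nabla u):=\tau+H^*(\pi)+h(Z,\pi)=0\quad(-2<t<\tfrac12),\qquad u|_{t=-2}=\varphi^0 .$$

*Here $\|h\|_{C^2}\to0$ as $\varepsilon_*\to0$, and every sheet is an exact solution.*

**Proof** — Every sheet $\sigma$ solves the unperturbed equation. By the method of characteristics, the perturbed equation has a classical solution $\tilde\sigma$ with initial value $\sigma+\varphi-\varphi^0$, and $\tilde\sigma-\sigma$ is small in $C^3$. By affine independence, the nine equations $\tilde\sigma=\sigma\circ\Psi+\psi$ determine a map $\Psi$ close to the identity and a small function $\psi$. At $t=-2$ we have $\Psi=\mathrm{id}$ and $\psi=\varphi-\varphi^0$.

Replace $u$ by $(u-\psi)\circ\Psi^{-1}$. The new equation is strictly increasing in $\tau$ and can be solved for $\tau$. The spatial gradient of the solution is smaller than $\Lambda$, so $h$ can be cut off for large $\pi$. □

Put $\mathcal G^{\rm in}=\tau+H^{\rm in}+h$ and $\mathcal G_i=\tau+H_i+h$. Let $\underline v$ and $\overline v$ be the viscosity solutions of

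$$\min\big(\mathcal G^{\rm in}(Z,\nabla v),\,v-\widehat W\big)=0,\qquad v=\widehat W\ \text{ at }t=-2, \tag{6}$$

for $\widehat W=\underline W$ and $\widehat W=\overline W$ respectively. The letter $v$ stands for either of them.

Comparison with translates in space bounds the spatial gradient of $v$ by $\operatorname{Lip}\widehat W+1$. Comparison with translates in time, using $v\ge\widehat W$, gives a lower bound of the same kind for the time derivative. The equation gives an upper bound, because the terms of (5) involving $q$ have sum at least $-1$. These bounds depend only on the sheets and on the $d_i$. So we may assume $|\nabla v|\le\Lambda$.

We say that $P$ has *type $i$* at $Z$ if $|q-q_i|\le2\varepsilon_1$ and $\mathcal G_i(Z,P)\le0$. The definition of $H^{\rm in}$ has two consequences:

* $v$ is a supersolution of each equation $\mathcal G_i=0$;
* where $v>\widehat W$, every element of $\partial_+v$ has one of the four types.

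**Lemma 3.2** $\underline v\le u\le\overline v$.

**Proof** — It suffices to show that $\underline v$ is a subsolution and $\overline v$ a supersolution of $\mathcal G=0$.

Let $P\in\partial_+\underline v(Z)$. If $\underline v(Z)>\underline W(Z)$, then $\mathcal G\le\mathcal G^{\rm in}\le0$. Otherwise $P\in\partial_+\underline w(Z)$ for some wall $w$. Then $P=\sum\alpha_\sigma\nabla\sigma+\beta\nabla t$, with convex weights on the sheets of $w$ and $0\le\beta\le2\varepsilon_0(1-\max\alpha_\sigma)$. At the level of $w$, the function $\tau+H_w+h$ is uniformly convex in $p'$ and vanishes at each $\nabla\sigma$. The gain in Jensen's inequality is at least a fixed multiple of $1-\max\alpha_\sigma$. Hence $\mathcal G(Z,P)\le0$.

Let now $P\in\partial_-\overline v(Z)$. Almost everywhere $\nabla_y\overline v$ lies in the simplex, so $q$ does too. If $\kappa_w(q)\ge1/4$ for all $w$, then $\mathcal G=\mathcal G^{\rm in}\ge0$.

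Suppose $\kappa_w(q)<1/4$. Almost everywhere on $\{\overline v>w\}$ we have $\kappa_w(\nabla_y\overline v)\ge1/3$, so $\overline v(Z)=w(Z)$. The same bound shows that $\overline v-w$ is nonincreasing in every direction $(0,-\nabla\kappa_w)+z$ with $|z|\le1/(7\Lambda)$. It therefore vanishes on the corresponding rays from $Z$. For a sheet $\sigma$ of $w$ active at $Z$, this gives $|P-\nabla\sigma|\le7\Lambda\kappa_w(q)$. Thus

$$\tau+H_w+h\ge M_1\kappa_w(q)-O(|P-\nabla\sigma|)\ge0 .$$

Since $H^*\ge\min(H_w,\Lambda+2)$ at $P$, we get $\mathcal G(Z,P)\ge0$. □

**Lemma 3.3** *For all sufficiently small $x$ and all $y$,*

$$U-\eta|x|\le v\le U+O(\delta)|x| .$$

**Proof** — For $\nu>0$, solve by the same contraction as in (2)

$$\bar F_{i-1}(x)=\nu+\max_{s\ge0}\big\{[\theta\bar F_i+(1-\theta)G_i+\delta|\cdot|](x-sd_{i-1})+\delta s\big\}.$$

Then $\bar F_i=F_i+O(\delta|x|+\nu)$, and the slope of $\bar F_i$ along $d_i$ is at least $\delta$. Put $\bar U_i=\bar F_i+\langle q_i,y\rangle$ and $\bar U=\max(\overline W,\bar U_0,\dots,\bar U_3)$.

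We claim that $q_i$ is never in the convex hull of the levels of the active functions other than $\bar U_i$. Otherwise, split the averages of two walls into halves, and write $q_i$ as a convex combination of the $q_j$, $j\neq i$, and of the vertices. All $q_j$ lie in the affine hull of the $\omega_k$, and $a_k$ occurs only in $\omega_k$. So this combination reads

$$q_i=\sum_{j\ne i}\alpha_jq_j+\sum_k\beta_k\omega_k,\qquad\beta_k\ge0,\quad\sum_k\beta_k>0 .$$

At the point considered,

$$\bar U\le\sum_j\alpha_j\bar U_j+\sum_k\beta_k\big(\tfrac12(A_k+R_k)+f\big).$$

We may assume $f\le\delta|x|$, so that

$$\tfrac12(A_k+R_k)+f<\frac{\bar U_{k-1}-\theta\bar U_k}{1-\theta}.$$

Substitution gives an affine combination of the $\bar U_j$ with level $q_i$. By affine independence it equals $\bar U_i$. Hence $\bar U<\bar U_i$, which is absurd.

There are finitely many possible sets of active functions. So if $P\in\partial_-\bar U$ and $|q-q_i|\le2\varepsilon_1$, then $P$ is a convex combination of their generalized gradients in which $\bar U_i$ has weight $1-O(\varepsilon_1)$. Therefore $\langle p,d_i\rangle\ge\delta-O(\varepsilon_1)$, and $\mathcal G_i\ge0$ by (5). Thus $\bar U$ is a supersolution of (6). Letting $\nu\to0$ gives the upper bound.

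For the lower bound, set $F_i^v(x)=\min_y(v-\langle q_i,y\rangle)$ for $t>-1$. Since $v\ge W$, the minimum is attained, and

$$F_i^v\ge-\Lambda|x|,\qquad F^v_{i-1}\ge\theta F_i^v+(1-\theta)G_i .$$

A subgradient $p$ of $F_i^v$ yields a subgradient $(p,q_i)$ of $v$, so $\langle p,d_i\rangle\ge-\eta$. Consequently $F_i^v(x)\ge F_i^v(x-sd_i)-\eta s$. Comparing with (2), the finite number

$$e_*=\limsup_{x\to0}\max_i\,(F_i-F_i^v)^+/|x|$$

satisfies $e_*\le O(\theta)e_*+\eta$. Hence $e_*\le\eta$. □

## 4 Dynamic Programming along Broken Characteristics

For $t(D)>0$ define the Lagrangian

$$\mathcal L_i(Z,D)=\sup\{\langle P,D\rangle:\mathcal G_i(Z,P)\le0\}.$$

Let $\mathcal A_i(Z',Z)$ be the corresponding minimal action from $Z'$ to $Z$. With

$$s=t(Z-Z'),\qquad\zeta=(\zeta_x,\zeta_y)=\frac{Z-Z'}s-\frac{D_i}{t(D_i)},$$

formula (5) and Jensen's inequality give

$$\big|\mathcal A_i(Z',Z)-\langle q_i,y-y'\rangle-sK_i^*(\zeta)\big|\le\eta s. \tag{7}$$

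The convex conjugate $K_i^*$ is nonnegative. It is $O(\varepsilon)$ on bounded subsets of $\{0\}\times\Gamma_i$, and

$$K_i^*(\zeta)\ge\frac{|\zeta_x|^2}{2\varepsilon}+\varepsilon_1\operatorname{dist}(\zeta_y,\Gamma_i)-\varepsilon. \tag{8}$$

For $h=0$ the minimizers are segments, and they are nondegenerate. Consider a compact set of endpoints with $s>0$. For small $h$, the minimizers are unique and $C^1$-close to segments, and $\mathcal A_i$ is $C^2$-close to its value for $h=0$.

We work near the origin and often replace $v$ by $v(r\,\cdot)/r$, with $r$ small. This preserves $W$, $U$, Lemma 3.3 and the smallness of $h$. We call it *passing to unit scale*.

**Lemma 4.1** *Let $g$ be continuous on an open set in which no supergradient satisfies $\langle P,D\rangle=\alpha$. If some $P\in\partial_+g(Z)$ has $\langle P,D\rangle>\alpha$, then $s\mapsto g(Z+sD)-\alpha s$ is nondecreasing for $s\ge0$, as long as the segment stays in the set.*

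**Proof** — This function of $s$ is quasiconvex. Otherwise it exceeds its boundary values somewhere on an interval. Penalizing the squared distance to the line would then produce a local maximum, hence a supergradient with $\langle P,D\rangle=\alpha$. Moreover, its values for small $s<0$ are below its value at 0. These two facts give the assertion. □

**Lemma 4.2** *There is $\rho>0$, independent of $\mu$ and of the later parameters, such that the following holds at unit scale. Let $s_1\in\{1/2,1\}$, and let $\gamma:[0,s_1]\to\mathbb R^8$ be $\rho$-close in $C^1$ to $s\mapsto Z_{i+1}+sD_i$. Assume $\gamma(0)\in S_{i+1}$, and also $\gamma(1)\in S_i$ if $s_1=1$. Then*

$$v(\gamma(s_1))\le\max\Big\{W(\gamma(s_1)),\ v(\gamma(0))+\int_\gamma\mathcal L_i\Big\}.$$

**Proof** — All neighborhoods below are chosen from the model with $\mu=0$. By Lemma 3.3, $v$ is as close to this model as we wish. Points where $v=W$ are called contact points.

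*Step 1: the types which can occur.* Fix a point of $[Z_{i+1},Z_i]$, and suppose that $q_j$ is outside the convex hull of the levels active in $U$ there. Separate $q_j$ from this hull by a hyperplane $\langle q,z\rangle=\alpha$ avoiding all ten levels, with $\langle q_j,z\rangle>\alpha$.

Every supergradient of $v$ has $q$ within $2\varepsilon_1$ of a level, so Lemma 4.1 applies with $D=(0,z)$. A supergradient of type $j$ near our point would make $v$ grow at rate at least $\alpha$ along $D$. But $U$ grows at a smaller rate over a fixed distance, a contradiction.

The triangle $q_i,a_i,b_i$ meets the affine hull of the $q_j$ only along the line through $q_i$ and $q_{i-1}$. Hence it contains neither $q_{i+1}$ nor $q_{i+2}$. Lemma 2.1 i) now gives the following picture in a tube around the segment. Away from the ends there is no contact and only type $i$ occurs. Off the contact set, only types $i,i+1$ occur near $Z_{i+1}$, and only types $i-1,i$ occur near $Z_i$.

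*Step 2: type $i-1$ does not occur in $Q_i$ near $Z_i$.* Choose $D'=(d_{i-1},z)$ such that

$$A_i(D')=J_i(D'),\qquad\langle q_i-q_{i-1},z\rangle=\Lambda|d_{i-1}|+1,$$

and put $m=\langle q_{i-1},z\rangle$. Then $A_i(D')=m+1/8+O(\theta)>m+1/10$. Type $i-1$ implies $\langle P,D'\rangle\le m+O(\varepsilon_1)$, while type $i$ implies $\langle P,D'\rangle\ge m+1-O(\varepsilon_1)$.

Start from a point of $Q_i$ with a supergradient of type $i-1$, and move along $-D'$. We stay in $Q_i$. By Lemma 4.1, $v$ decreases at rate at most $m+1/20$ until the first contact. The two relevant walls decrease faster, so no contact occurs. By (3), $U=\max(U_i,A_i,J_i)$ along this segment, and $U$ decreases at rate at least $m+1/10$. This contradicts the closeness of $v$ to $U$.

*Step 3: the end of the curve.* Let $s_1=1$ and $Z=\gamma(1)$. We may assume $v(Z)>W(Z)$. By Step 2, $Z$ is a limit of points where $v$ has a gradient of type $i$.

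By Lemma 2.1, there is $\alpha>m_i$ with the following properties for all $D$ near $D_i$. Type $i$ implies $\langle P,D\rangle<\alpha$, and type $i-1$ implies $\langle P,D\rangle>\alpha$. Each of $A_i,R_i$ has a sheet active at $Z$ with $\sigma(D)>\alpha$.

Apply Lemma 4.1 along $-D$ from the approximating points. As in Step 2, no contact occurs. In the limit, $v(Z-sD)+\alpha s$ is nondecreasing on a fixed interval, and $v>W$ there. So almost every gradient of $v$ has type $i$ in a truncated open cone with vertex $Z$ around $-D_i$. For small $\rho$, this cone contains the final part of $\gamma$, except for $Z$.

*Step 4: integration.* Let $\ell(s)=v(\gamma(0))+\int_0^s\mathcal L_i(\gamma,\gamma')$. Then $\ell'\ge m_i-O(\rho)-\eta$. By Lemma 2.1 iii), $W(\gamma)\le\ell$ on the initial part of $\gamma$.

Fix $s_2<s_1$. For almost every small $z\in\mathbb R^8$, the function $v$ is differentiable at $\gamma(s)+z$ for almost every $s\le s_2$. Wherever $v(\gamma+z)>\ell+\Lambda|z|$, there is no contact and the gradient has type $i$ or $i+1$. In the first case $\langle\nabla v,\gamma'\rangle\le\ell'+O(|z|)$ by the definition of $\mathcal L_i$. In the second case the same follows from Lemma 2.1 ii). Thus $v(\gamma+z)\le\ell+O(|z|)$ on $[0,s_2]$. Let $z\to0$ and then $s_2\to s_1$. □

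For small $Z\in\mathcal N_i$, and also for small $Z\in\mathcal O$ when $i=0$, define

$$\Phi_i(Z)=\inf\{v(Z')+\mathcal A_i(Z',Z):\ Z'\in S_{i+1},\ 0\le t(Z')<t(Z)\}. \tag{9}$$

**Theorem 4.3 (Dynamic Programming)** *Near the origin, $|\Phi_i-U_i|\le\eta|Z|$. The infimum in (9) is attained, and every minimizer satisfies $|Z'-T_iZ|\le\eta|Z|$. Moreover, near the origin,*

$$v=\max(\Phi_i,A_i,J_i)\ \text{ on }\ \mathcal N_i\cap S_i,\qquad u=v=\Phi_0\ \text{ on }\ \mathcal O .$$

**Proof** — Follow the orbit of a point of $T_i(\mathcal N_i)$, or of $T_0(\mathcal O)$, under the maps $T_j$. By (4) it tends to 0 geometrically. At its points $U=W$. By (7), the action of each step exceeds the increment of $U$ by at most $\eta$ times the size of the step. Lemma 4.2, iterated along the orbit, and $v(0)=0$ give $v\le U+\eta|Z|$ at the starting point. Testing (9) with $T_iZ$ now yields $\Phi_i\le U_i+\eta|Z|$.

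Pass to unit scale. Consider any $Z'$ with $0\le t(Z')<t(Z)$ for which $v(Z')+\mathcal A_i(Z',Z)$ is bounded above by a fixed constant. Since $v(Z')\ge\langle q_i,y'\rangle-\Lambda|x'|$, (7) and (8) give

$$\operatorname{dist}(x',x+\mathbb Rd_i)\le\eta. \tag{10}$$

If $Z'\in S_{i+1}$, then $x'$ is within $\eta$ of the $x$-component of $T_iZ$. Lemma 3.3 then gives

$$v(Z')+\mathcal A_i(Z',Z)\ge U_i(Z)+(U-U_i)(Z')+\varepsilon_1s\operatorname{dist}(\zeta_y,\Gamma_i)-\eta .$$

This proves the lower bound on $\Phi_i$. For a near-minimizer, the two middle terms are at most $\eta$. By (3), the values of $U_{i+1},A_{i+1},R_{i+1}$ at $Z'$ then differ by at most $\eta$. Hence $|Z'-T_iZ|\le\eta$, and a minimizer exists.

Since $v$ is a supersolution of the convex equation $\mathcal G_i=0$, the superoptimality principle [1] provides a continuous curve from time 0 to $Z$ all of whose points $Z'$ satisfy $v(Z')+\mathcal A_i(Z',Z)\le v(Z)$. By (10) this curve crosses $S_{i+1}$. So $v\ge\Phi_i$. The opposite inequalities follow from Lemma 4.2, applied to the minimizing arc. Here we use that $W=\max(A_i,J_i)$ on $\mathcal N_i\cap S_i$ and that $v>W$ on $\mathcal O$.

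These formulas hold for both $\underline v$ and $\overline v$. They show that $(\overline v-\underline v)(Z)\le(\overline v-\underline v)(Z')$, where $Z'\in\mathcal N_{i+1}$ is a minimizer for $\underline v$. Iterating, we approach the origin, where both functions vanish. Lemma 3.2 gives $u=\underline v=\overline v$ on $\mathcal O$ near the origin. □

## 5 Density of Shocks

Fix $v=\underline v$. Let $\mathcal O'$ be the intersection of $\mathcal O$ with a sufficiently small ball about the origin. By Theorem 4.3, $u$ is locally semiconcave on $\mathcal O'$.

**Definition 5.1** *A chain is a sequence $Z^k=(x^k,y^k)$, with $Z^0\in\mathcal O'$, in which $Z^{k+1}$ is a minimizer for $\Phi_k(Z^k)$. Its costates are*

$$P^k=(p^k,q^k)=\partial_Z\mathcal A_k(Z^{k+1},Z^k),\qquad \tilde P^k=(\tilde p^k,\tilde q^k)=-\partial_{Z'}\mathcal A_k(Z^{k+1},Z^k).$$

By Theorem 4.3, the points $Z^k$, $k\geq1$, stay in fixed closed subcones of the $\mathcal N_k$. By (4), $|Z^k|=O(0.31^{k/4})$.

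At unit scale, $P^k$ and $\tilde P^k$ differ from the unperturbed costate $P$ by $C^1$-small functions of the endpoints. With $\bar P=P-(0,q_k)$, the latter is determined by

$$\zeta=\nabla K_k(\bar\pi),\qquad\langle\bar P,D_k\rangle=-t(D_k)K_k(\bar\pi). \tag{11}$$

**Lemma 5.2** *Along every chain, $|q^k-q_k|\le\eta$, and $|p^k|$ is bounded in terms of $\Lambda$ only. For $k\ge1$, we have $\Phi_k=A_k=J_k$ at $Z^k$, this point is interior to a face of $S_k$, and*

$$\tilde P^{k-1}=\theta_kP^k+\alpha_k\nabla A_k+\beta_k\nabla J_k-(n_k,0). \tag{12}$$

*Here $n_k$ is normal to the face, $\theta_k+\alpha_k+\beta_k=1$, and $\theta/2\le\theta_k\le2\theta$.*

**Proof** — Since $\zeta$ is bounded, (11) gives $|\bar q|<2\varepsilon_1$ and $\bar\pi^\parallel=O(\varepsilon)$. Since $0\le K_k(\bar\pi)\le\langle\bar\pi,\zeta\rangle$ and $|\zeta_x|\le\eta$, it also gives

$$|\langle\tilde p^k,d_k\rangle|\le\eta|\tilde p^k|+O(\varepsilon_1).$$

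By minimality, $\langle\tilde p^k,z\rangle\le\Lambda|z|$ for every one-sided tangent direction $z$ to $S_{k+1}$ at $x^{k+1}$. These directions and $\pm d_k$ positively span $\mathbb R^3$. This bounds $\tilde p^k$ and $p^k$.

The smooth function $\hat\Phi=v(Z^{k+1})+\mathcal A_k(Z^{k+1},\cdot)$ touches $\Phi_k$ from above at $Z^k$. Hence $Z^k$ is a local minimizer on $S_k$ of

$$\max(\hat\Phi,A_k,J_k)+\mathcal A_{k-1}(\cdot,Z^{k-1}).$$

Apply the multiplier rule on each face containing $Z^k$. It gives (12), with convex weights carried by the active functions and with $n_k$ nonnegative on the tangent directions of that face. The $y$-component of (12) determines the weights:

$$(\theta_k,\alpha_k,\beta_k)=\big(\theta,\tfrac{1-\theta}2,\tfrac{1-\theta}2\big)+O(\varepsilon_1).$$

So all three functions are active, and $n_k$ does not depend on the face.

Evaluating (12) on $(d_{k-1},0)$ gives $\langle n_k,d_{k-1}\rangle=1/8+O(\theta)>0$. This is impossible on the fold of $S_0$, because

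$$-d_3=\tfrac12(1,1,0)+\tfrac32(-1,1,0)+\lambda(0,0,1)$$

is a positive combination of tangent directions there. Thus $Z^k$ is interior to a face, and $n_k$ is normal to it.

Finally, restrict the $y$-component of (12) to $E_k$, and use $\bar\pi^\parallel=O(\varepsilon)$ on the complementary plane $\Gamma_{k-1}$. We get

$$|q^{k-1}-q_{k-1}|\le O(\theta)|q^k-q_k|+\eta .$$

Taking the supremum over $k$ ends the proof. □

The same proof applies to chains starting at any small point of $\mathcal N_i$. Hence $\nabla_x\Phi_i=O(1)$ and $|\nabla_y\Phi_i-q_i|\le\eta$ almost everywhere there.

Consider two chains, and denote differences between them by $\Delta$. Let $r_k=|Z^k|$ for the first chain, and put

$$N_k=|\Delta Z^k|+|\Delta Z^{k+1}|+r_k|\Delta P^k| .$$

**Lemma 5.3** *Any two chains satisfy*

$$\operatorname{dist}(\Delta Z^k-\Delta Z^{k+1},\Pi_k)+r_k\big\|\Delta P^k|_{\Pi_k}\big\|+r_k|\Delta P^k-\Delta\tilde P^k|\le\eta N_k, \tag{13}$$

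$$|\Delta x^{k+1}|+|\Delta y^{k+1}-L_k\Delta y^k|\le O(|\Delta x^k|)+\eta N_k. \tag{14}$$

*If their points $Z^{k+1}$ lie on the same face, then*

$$r_k|\Delta P^k|\le\tfrac12r_{k+1}|\Delta P^{k+1}|+\eta N_k. \tag{15}$$

*A chain is determined by $(Z^0,P^0)$.*

**Proof** — By Lemma 5.2 the term $\chi_1$ is inactive, so (11) reads

$$\zeta^\perp=\varepsilon\bar\pi^\perp,\qquad\bar\pi^\parallel=\varepsilon\zeta^\parallel,\qquad\langle\bar P,D_k\rangle=-\tfrac\varepsilon2t(D_k)\big(|\bar\pi^\perp|^2+|\zeta^\parallel|^2\big).$$

Consider $Z^k-Z^{k+1}$ modulo $\Pi_k$, the restriction of $P^k-(0,q_k)$ to $\Pi_k$, and $P^k-\tilde P^k$. At unit scale these three quantities are therefore given by functions of $(Z^k,Z^{k+1},P^k)$ with $C^1$ norm at most $\eta$. This proves (13) when the sizes of the two points $Z^k$ are within a factor 2. Otherwise $|\Delta Z^k|$ is comparable to the larger size, and the $C^0$ bound suffices.

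The estimate on $\Delta x^{k+1}$ follows, since $S_{k+1}$ is a Lipschitz graph along $d_k$. Next, at the two points $Z^{k+1}$,

$$|\Delta\Phi_{k+1}-\langle q_{k+1},\Delta y^{k+1}\rangle|\le O(|\Delta x^{k+1}|)+\eta|\Delta Z^{k+1}| .$$

If the points are close relative to their size, this follows by integrating the gradient. Otherwise it follows from $|\Phi_{k+1}-U_{k+1}|\le\eta|Z|$. Since $\Phi_{k+1}=A_{k+1}=J_{k+1}$ at both points, the same bound holds for $\operatorname{dist}(\Delta y^{k+1},E_{k+1})$. Together with (13), this proves (14).

Let $\mathcal V_k$ be spanned by $\nabla A_k-P^k$, $\nabla J_k-P^k$ and the normal to the face at $Z^k$, all taken for the first chain. Restriction to $\Pi_{k-1}$ is injective on $\mathcal V_k$, with inverse bounded independently of $\theta$. Indeed, restriction to $\Gamma_{k-1}$ determines the first two coefficients by Lemma 2.2. Evaluation on $D_{k-1}$ then determines the third. Subtracting the two equations (12) gives

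$$\Delta\tilde P^{k-1}-\theta_k'\Delta P^k\in\mathcal V_k, \tag{16}$$

where $\theta_k'$ is the weight of the second chain. Restrict (16) to $\Pi_{k-1}$ and use (13). Since $\theta$ is small, we obtain (15), with $k-1$ in place of $k$.

Restriction to $\Pi_k$ is also injective on $\mathcal V_k$, with bounded inverse, because $\Gamma_k$ is complementary to $E_k$ and $d_k$ is transversal to the face. Suppose that two chains share $Z^k$ and $\tilde P^{k-1}$. Then $\Delta P^k\in\mathcal V_k$ by (16), so $r_k|\Delta P^k|\le\eta N_k$ by (13). By (14), $|\Delta Z^{k+1}|\le\eta N_k$. Hence $N_k=0$. If the chains share $(Z^0,P^0)$, then (14) gives $N_0=0$, and the last assertion follows by induction. □

The *itinerary* of a chain is the sequence of signs of $x_1^{4m}$, $m\ge1$. These numbers are nonzero by Lemma 5.2. Set

$$e=\big((0,1,0)-2d_0/t(d_0),\ 0\big)\in\ker t .$$

**Lemma 5.4** *If two chains have the same itinerary and $|\Delta Z^0-le|\le\eta|l|$, then $l=0$.*

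**Proof** — Put $\varrho=0.32$ and $N=\sup_k\varrho^{-k/4}N_k$. This is finite, because both chains are $O(0.31^{k/4})$ and the costates are bounded.

Write $\Delta x^{4m+1}=(s_m,z_m,0)$. The two chains visit the same faces. By (13), their difference therefore follows a linear branch of (4), up to an error $\eta N\varrho^m$. Thus

$$|z_{m+1}|\ge(\tfrac13-\mu)|z_m|-\mu|s_m|-\eta N\varrho^m,\qquad|s_{m+1}|\le0.3|s_m|+|z_m|+\eta N\varrho^m .$$

The first step gives $|s_0|+|z_0-l|\le\eta N$. Let $\bar s$ and $\bar z$ be the suprema of $\varrho^{-m}|s_m|$ and $\varrho^{-m}|z_m|$. Since $0.3<\varrho<1/3$, for $\mu<10^{-4}$ we obtain

$$\bar z\le100\mu\bar s+\eta N,\qquad\bar s\le50\bar z+\eta N .$$

Hence $\bar s+\bar z+|l|\le\eta N$.

By (14), $|\Delta x^k|\le\eta N\varrho^{k/4}$ for all $k$. By (14) and Lemma 2.2, the same bound holds for $|\Delta y^k|$. By (15), it holds for $r_k|\Delta P^k|$. Therefore $N\le\eta N$, so $N=0$ and $l=0$. □

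**Proof of Theorem 1.1** — Let $\Omega$ be the set $\mathcal O'$ in the original variables. We have seen that $V$ is locally semiconcave there. Suppose that $V(t,\cdot)$ is differentiable at every point of a segment $\{t\}\times[\xi,\xi+le]\subset\Omega$, with $l>0$.

For each chain starting on the image of this segment, $P^0$ is a supergradient of $u$, and $\mathcal G(Z^0,P^0)=\mathcal G_0(Z^0,P^0)=0$. In the original variables, its spatial part is the spatial gradient of $V$, and its time component is given by the equation. So $P^0$ is unique. By Lemma 5.3, the chain is unique.

Limits of minimizers in (9) are minimizers. By compactness and uniqueness, each $Z^k$ depends continuously on the point of the segment. Since $x_1^{4m}$ never vanishes, the itinerary is constant on the segment.

The change of variables in Lemma 3.1 is $C^1$-close to the identity. Hence the chains issued from the two endpoints satisfy $|\Delta Z^0-le|\le\eta l$. This contradicts Lemma 5.4. □

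**Proof of Corollary 1.2** — In any ball contained in $\Omega$, the nondifferentiability set meets each chord parallel to $e$ infinitely often. The $\mathcal H^7$ measure of a Borel set is at least the integral of the multiplicity of its orthogonal projection onto a hyperplane. This proves the first assertion.

By finite speed of propagation, Theorem 1.1 needs $\varphi-\varphi^0$ to be small only on a fixed large ball. Choose a trigonometric polynomial $\varphi$ close to $\varphi^0$ in $C^4$ on a larger ball. For a Hamiltonian depending only on the costate, the solution depends only on its values for $|p|\le\operatorname{Lip}\varphi$. Choose a polynomial $H$ close to $H^0$ in $C^4$ on $\{|p|\le\operatorname{Lip}\varphi+2\}$. Cutting off the two differences reduces the assertion to Theorem 1.1. □

**Remark** — The dimension seven comes from the nine sheets of the construction and is not claimed to be minimal. This paper does not decide whether dense shocks can persist for $2\le n\le6$.
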